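# The maximal mutual information of a binary channel: a sharp bound when the outputs outnumber the inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest mutual information (MI) that $P$ binary neurons without bias terms can carry about $N$ centred Gaussian inputs, when no constraint is placed on the couplings. The neurons are deterministic, or have a noise which is a scale mixture of centred Gaussians. This class includes the hyperbolic tangent transfer function. For all $P\ge N$ we prove that the MI is at most $P\ln 2-c\,(P-N)$, where $c=-\frac1\pi-\frac12\ln(1-\frac2\pi)$, or about $0.271$ bits. The constant is optimal: for fixed $P-N$ and large $N$, couplings built from regular simplices approach the bound. It follows that the maximal MI per input unit has a phase transition at $\alpha=P/N=1$, where its slope drops from one bit to about $0.729$ bits. The information capacity obtained by counting output states shows no loss until $\alpha=2$.

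## 1 Introduction

This paper asks how much information a layer of binary neurons can take from a Gaussian source when its couplings are chosen in the best possible way. There are $N$ continuous inputs and $P$ binary outputs. If $P\le N$ the local fields can be made independent, and every neuron can carry one bit. If $P>N$ the fields are linearly dependent, although their pairwise correlations can be very small. We want to know how much of this dependence must survive in their signs.

Nadal and Parga [1] computed the information capacity of this network from Cover's count [2] of the accessible output states. In the large $N$ limit it is one bit per neuron up to $\alpha=P/N=2$. They also evaluated the MI for random couplings with the replica technique. Turiel, Korutcheva and Parga [3] extended that calculation to stochastic neurons. They observed that the distribution of the fields changes character between $\alpha=1$ and $\alpha=2$, and argued that the averaged MI has a phase transition which the replica symmetric solution misses. For white inputs and independent Gaussian couplings, the replica symmetric value has since been proved correct [4]. The entropy of the signs of Gaussian linear forms has also been studied for binary couplings, with upper bounds based on Boolean threshold functions [5].

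Our motivation is to see whether the degeneracy of the fields discussed in [3] produces a transition once the couplings are optimized, as the infomax principle [6] requires. We find that it does. Each neuron in excess of $N$ costs at least a fixed amount of information, about $0.271$ bits, and we determine this amount exactly. The inequality holds for each individual network of any finite size. To our knowledge the best earlier bound valid for all couplings is the counting bound, which gives no extensive loss for $\alpha\le2$.

The proof uses only the pair correlations of the outputs. Bounding a binary entropy by a function of the correlation matrix is an established idea [7, 8]. The log-determinant bound of [7] is off by order $P$ even for independent outputs, however, and here we must resolve a loss of order one. We use instead the entropy production under random spin flips.

Section 2 defines the model and Section 3 states the result. The bound is proved for deterministic neurons in Section 4 and for stochastic ones in Section 5. Section 6 shows that the constant is optimal. The phase transition is discussed in Section 7, and Section 8 concludes. Three Appendices contain the longer calculations.

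## 2 The model

The input $\vec\xi\in\mathbb R^N$ is a centred Gaussian vector with positive definite covariance $C$. The couplings form a fixed $P\times N$ matrix $J$ with non-zero rows. The local fields $\vec h=J\vec\xi$ have covariance $\Delta=JCJ^t$. Given $\vec h$, the outputs $v_i=\pm1$ are independent, with probabilities $f(v_ih_i)$.

In the *deterministic channel*, $v_i=\operatorname{sign}h_i$. In the *stochastic channel* we assume that

$$f(x)=\Pr(\sigma z<x),\tag{1}$$

where $z$ is a standard Gaussian and $\sigma\in(0,\infty)$ is an independent random scale. The logistic distribution is a Gaussian scale mixture [9]. Hence (1) includes the function $f(x)=\frac12(1+\tanh\beta x)$ studied in [3], for every $\beta>0$.

With natural logarithms, the MI is $I(J)=H(\vec v)-H(\vec v\,|\,\vec\xi\,)$. We are interested in

$$I^*(N,P)=\sup_J I(J),\qquad i^*(\alpha)=\lim_{N\to\infty}\frac1N I^*(N,\lfloor\alpha N\rfloor).\tag{2}$$

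These quantities do not depend on $C$, which can be absorbed in $J$.

Throughout the paper we write $\kappa=2/\pi$ and

$$\varphi(x)=\tfrac12\,[x-\ln(1+x)],\qquad c=\varphi(-\kappa)=0.18784\ldots,\qquad b=-\varphi'(-\kappa)=0.87596\ldots\tag{3}$$

A scalar added to a matrix stands for that multiple of the identity, and $x_+=\max(x,0)$.

## 3 The bound on the mutual information

**Theorem.** *Let the channel be deterministic, or stochastic with a transfer function of the form (1).*

*(i) For all $P\ge N$ and all couplings $J$,*

$$I(J)\le P\ln2-c\,(P-N).\tag{4}$$

*(ii) For every fixed integer $K\ge1$,*

$$\lim_{N\to\infty}\big[(N+K)\ln2-I^*(N,N+K)\big]=cK.\tag{5}$$

*(iii) The limit $i^*(\alpha)$ exists for every $\alpha>0$. It equals $\alpha\ln2$ for $\alpha\le1$, and*

$$i^*(\alpha)=\ln2+(\ln2-c)(\alpha-1)+o(\alpha-1)\qquad\text{as }\alpha\downarrow1.\tag{6}$$

The main work concerns the deterministic channel, for which $I(J)=H(\vec v)$. Define its *redundancy* by $R=P\ln2-H(\vec v)$, and let $K=\dim\ker\Delta$ be the number of null modes of the fields. We shall prove that

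$$R\ge cK.\tag{7}$$

This gives (4) for the deterministic channel, because $K\ge P-N$.

The value of $c$ can be guessed by linearization. Write $v_i=\sqrt\kappa\,h_i+\text{noise}$ for fields of unit variance. If the noise were white and Gaussian, each null mode of $\vec h$ would give an output mode of variance $1-\kappa$, with relative entropy $\varphi(-\kappa)$. The noise has neither property, so we must show that no choice of couplings can exploit this.

## 4 Calculation of the redundancy bound

Rescaling the rows of $J$ does not change the deterministic outputs, so we take $\Delta_{ii}=1$. Let $1+X$ be the matrix with elements $\mathbb E\,v_iv_j$. Sheppard's formula [10] gives

$$X_{ii}=0,\qquad X_{ij}=\kappa\arcsin\Delta_{ij}\quad(i\ne j).\tag{8}$$

Let $\nu_i$ be the spectral measure of $X$ at unit $i$. Averages with respect to it are $\langle g(x)\rangle_i=[g(X)]_{ii}$. It is a finitely supported probability measure with $\langle x\rangle_i=0$. We shall bound $R$ from below and $cK$ from above in terms of these measures.

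We use one fact about prediction twice. Take any $\pm1$ variables with invertible second-moment matrix $\Sigma$, and let $m_i$ be the conditional mean of the $i$-th given the others. The least mean square error of a linear predictor is $1/(\Sigma^{-1})_{ii}$. The conditional mean does at least as well, so

$$1-\mathbb E\,m_i^2\le 1/(\Sigma^{-1})_{ii}.\tag{9}$$

### 4.1 Removal of the predictable units

We prove (7) by induction on $P$. For $P=1$ we have $K=0$. Removing unit $i$ lowers $K$ by at most one. It lowers $R$ by

$$\ln2-H(v_i\,|\,v_j,\ j\neq i)=\mathbb E\sum_{k\ge1}\frac{m_i^{2k}}{2k(2k-1)}\ \ge\ \tfrac12\mathbb E\,m_i^2+\tfrac1{12}(\mathbb E\,m_i^2)^2 .$$

If $\mathbb E\,m_i^2\ge9/25$, this is at least $0.1908>c$, and (7) follows from the induction hypothesis.

We may therefore assume that $\mathbb E\,m_i^2<9/25$ for all $i$. Every predictor of one output from the others then has mean square error greater than $s=16/25$. In particular $1+X$ is invertible, and

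$$|X_{ij}|\le\frac35,\qquad \Big\langle\frac1{1+x}\Big\rangle_i\le\frac{25}{16},\qquad d_i:=\big\langle(x-\tfrac12)_+\big\rangle_i\le\frac9{25}.\tag{10}$$

The first inequality comes from the predictor $X_{ij}v_j$, and the second from (9). For the third, note that for $x>-1$

$$\frac1{1+x}\ \ge\ \frac2s-\frac{1+\min(x,\frac12)}{s^2}.$$

For $x\le\frac12$ this is a tangent line inequality, and for $x\ge\frac12$ the right side is negative. Averaging gives $1/s\ge2/s-(1-d_i)/s^2$, that is, $d_i\le1-s$.

### 4.2 A lower bound on the redundancy

For a finitely supported, centred probability measure $\nu$ on $(-1,\infty)$, put

$$u(t)=\Big\langle\frac1{1+tx}\Big\rangle-1=\Big\langle\frac{t^2x^2}{1+tx}\Big\rangle,\qquad G(\nu)=\int_0^1\frac{u(t)}{1+\frac23u(t)}\,\frac{dt}{2t}.$$

We claim that

$$R\ge\sum_iG(\nu_i).\tag{11}$$

Flip each output independently with probability $(1-\sqrt t)/2$. The resulting law $\mu_t$ has second-moment matrix $1+tX$, and has full support for $t<1$. Its redundancy $R(t)$ is continuous, with $R(0)=0$ and $R(1)=R$. If $\vec v^{\,(i)}$ denotes $\vec v$ with unit $i$ reversed, then

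$$2t\,\partial_t\mu_t(\vec v)=\tfrac12\sum_i\big[\mu_t(\vec v)-\mu_t(\vec v^{\,(i)})\big].$$

This gives the standard entropy production formula (see, e.g., [11]):

$$2tR'(t)=\tfrac12\sum_i\mathbb E\ln\frac{\mu_t(\vec v)}{\mu_t(\vec v^{\,(i)})}=\sum_i\mathbb E\,[m_i\operatorname{artanh}m_i],$$

where expectations and conditional means now refer to $\mu_t$.

Comparing power series shows that $m\operatorname{artanh}m\ge m^2/(1-m^2/3)$. The right side is convex and increasing in $m^2$. By (9), $\mathbb E\,m_i^2\ge u_i/(1+u_i)$, where $u_i=u_i(t)$ is computed from $\nu_i$. Jensen's inequality therefore gives

$$2tR'(t)\ge\sum_i\frac{u_i}{1+\frac23u_i},$$

and integration yields (11).

### 4.3 An upper bound on the number of null modes

Define

$$\omega(x)=\begin{cases}\frac32\varphi(-\frac23)\,|x|,&-1<x\le-\frac23,\\[2pt] \varphi(x),&-\frac23\le x\le0,\\[2pt] \frac2{15}\min(x,\frac12)^4,&x\ge0,\end{cases}\qquad\quad \varepsilon(d)=0.225\,d^2+0.37\,d^3 .$$

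Appendix A shows that (8) and (10) imply

$$cK\le\sum_i\big[\langle\omega\rangle_i+\varepsilon(d_i)\big].\tag{12}$$

If the arcsine in (8) were replaced by its argument, every null mode would give an eigenvalue $-\kappa$ of $X$, and (12) would follow from $\omega(-\kappa)=c$. The positive branch of $\omega$ and the term $\varepsilon$ pay for the non-linearity. Its terms are harmful only for pairs of units whose correlation has the opposite sign to the one that the null modes alone would produce. This is why the price is small.

### 4.4 Comparison between the two bounds

Appendix B proves the following one-dimensional inequality. Let $\nu$ be a finitely supported, centred probability measure on $(-1,\infty)$. If $\langle(1+x)^{-1}\rangle\le25/16$ and $d=\langle(x-\frac12)_+\rangle\le9/25$, then

$$G(\nu)\ge\langle\omega\rangle+\varepsilon(d).\tag{13}$$

By (10) this applies to every $\nu_i$. Combining (11), (13) and (12) gives $R\ge cK$ and completes the induction.

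## 5 The stochastic channel

Independent noise can raise the MI of an array of identical neurons, so the stochastic case needs its own argument. By (1) we can write $v_i=\operatorname{sign}(h_i-\sigma_iz_i)$, with all the $\sigma_i$ and $z_i$ independent of each other and of the input. Therefore

$$I(J)\le I(\vec v;\vec\xi\,|\,\vec\sigma,\vec z\,)=H(\vec v\,|\,\vec\sigma,\vec z\,).$$

Fix $\vec\sigma$. Take $n$ copies of the channel with independent inputs $\vec\xi^{\,1},\dots,\vec\xi^{\,n}$ and the *same* noise vector $\vec z$. Together they form one deterministic channel with $nN+P$ Gaussian inputs and $nP$ outputs. The copies are independent given $\vec z$, so (7) implies

$$nH(\vec v\,|\,\vec z\,)\le H(\vec v^{\,1},\dots,\vec v^{\,n})\le nP\ln2-c\,(nP-nN-P).$$

We divide by $n$, let $n\to\infty$, and average over $\vec\sigma$. This proves part (i) of the Theorem.

## 6 The simplex channel

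Take white inputs and $P=N+1$. Let the rows of $J$ point to the vertices of a regular simplex centred at the origin, and call $R_P$ the redundancy of this deterministic channel. For example, $R_2=\ln2$ and $R_3=\ln\frac43\approx0.288$. Appendix C shows that

$$\lim_{P\to\infty}R_P=c.\tag{14}$$

Now divide $N$ inputs into $K$ groups whose sizes tend to infinity, and place a simplex channel on each group. There are $N+K$ outputs, and the redundancies add up to $cK+o(1)$.

For a stochastic channel, replace $J$ by $\lambda J$ and let $\lambda\to\infty$. The output then agrees with the deterministic one with probability tending to one. Since there are finitely many output states, the MI converges to its deterministic value. Together with (4), this proves part (ii).

## 7 Discussion of the phase transition

Adding an output cannot decrease the MI, and the MI of independent blocks is additive. Hence $I^*(N,\lfloor\alpha N\rfloor)$ is superadditive in $N$. By Fekete's lemma the limit in (2) exists and equals the supremum over $N$. For $\alpha\le1$, independent fields of large variance give $i^*(\alpha)=\alpha\ln2$.

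For $\alpha>1$ put $n=\lceil1/(\alpha-1)\rceil$, so that $\lfloor\alpha n\rfloor\ge n+1$. The simplex channel and (4) give

$$\frac{\ln2-R_{n+1}}{n}\ \le\ i^*(\alpha)-\ln2\ \le\ (\ln2-c)(\alpha-1).$$

As $\alpha\downarrow1$ we have $n(\alpha-1)\to1$ and $R_{n+1}\to c$. This proves part (iii).

We add three comments.

1. The information capacity per input [1, 2] is $\alpha\ln2$ for $\alpha\le2$, and $\alpha\ln\alpha-(\alpha-1)\ln(\alpha-1)$ beyond. It is concave, and at $\alpha=4$ it equals $2.249\ldots$, whereas (4) gives $2.209\ldots$ per input. So throughout $1<\alpha\le4$, Gaussian inputs fall short of the capacity by an extensive amount, whatever the couplings.

2. The result has a geometric meaning. When $P$ central hyperplanes cut the sphere in $\mathbb R^N$, the relative areas of the cells have entropy at most $P\ln2-c(P-N)$. For fixed $\alpha\in(1,2)$ and large $N$, hyperplanes in general position create almost all of the $2^P$ possible cells [2]. Yet some cell is always larger than $2^{-P}$ by the exponential factor $e^{c(P-N)}$.

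3. The closed formula proposed in [3] for the averaged output entropy is also $P\ln2$ minus a sum of values of $\varphi$, taken there at positive arguments. The singularity found here belongs to the optimized MI. It implies nothing about a singularity of the ensemble average considered in [3].

## 8 Conclusions

For Gaussian inputs and binary neurons without bias terms, each output in excess of the number of inputs costs at least $c=-\frac1\pi-\frac12\ln(1-\frac2\pi)$ nats. This holds at every finite size, for deterministic neurons and for the transfer functions (1). The constant cannot be improved, and it equals the jump in the slope of the maximal MI at $\alpha=1$.

We have not determined $i^*(\alpha)$ at any fixed $\alpha>1$. Neurons with fixed non-zero thresholds, and transfer functions outside the class (1), also remain to be treated.

# Appendices

## A Derivation of the bound on the null modes

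We prove (12). Let $\psi(x)=x-\kappa\sin(x/\kappa)$, and let $\psi[X]$ be the matrix with elements $\psi(X_{ij})$. Equation (8) reads

$$\kappa\Delta=X+\kappa-\psi[X].$$

Use the spectral decomposition to write $X=S+B$, where $S=\min(X,\frac12)$ and $B=(X-\frac12)_+$. Then $B$ is positive semidefinite and $B_{ii}=d_i$.

Let $\Pi_0$ be the spectral projector of $X$ for the eigenvalues $\le-\frac23$. Let $\Pi$ be the orthogonal projector on $\ker\Delta\cap\ker\Pi_0$. Then

$$K\le\operatorname{Tr}\Pi_0+\operatorname{Tr}\Pi.\tag{15}$$

Since $\operatorname{Tr}\Pi\Delta=0$ and $\operatorname{Tr}\Pi B\ge0$,

$$\operatorname{Tr}\Pi(S+\kappa)\le\sum_{i\ne j}\Pi_{ij}\psi(X_{ij})=T_1+T_2,$$

where

$$T_1=\sum_{i\ne j}\Pi_{ij}\psi(B_{ij}),\qquad T_2=\sum_{i\ne j}\Pi_{ij}\big[\psi(X_{ij})-\psi(B_{ij})\big].$$

**The term $T_1$.** For any positive semidefinite $A$, both $\operatorname{Tr}\Pi A$ and $\sum_i\Pi_{ii}A_{ii}$ lie in $[0,\operatorname{Tr}A]$. Hence $|\sum_{i\ne j}\Pi_{ij}A_{ij}|\le\operatorname{Tr}A$. The elementwise powers of $B$ are positive semidefinite by Schur's product theorem. We may thus bound the sine series term by term with the sinh series, a device used by Krivine [12]. Since $d_i\le9/25$,

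$$bT_1\le b\sum_i\Big[\kappa\sinh\frac{d_i}\kappa-d_i\Big]\le\sum_i\frac{b\,d_i^3}{6\kappa^2}\Big(1-\frac{d_i^2}{20\kappa^2}\Big)^{-1}\le0.37\sum_id_i^3 .$$

**The term $T_2$.** We have $0\le\psi'(x)\le x^2/(2\kappa^2)$. Averaging $\psi'$ between $B_{ij}$ and $X_{ij}$ gives $\psi(X_{ij})-\psi(B_{ij})=L_{ij}S_{ij}$, with

$$0\le L_{ij}\le\frac{S_{ij}^2+3B_{ij}X_{ij}}{6\kappa^2}\le\frac{S_{ij}^2+\frac95|B_{ij}|}{6\kappa^2}.$$

Put $Z=S+\kappa\Pi$, so that $\kappa\Pi_{ij}=Z_{ij}-S_{ij}$. Terms with $(Z_{ij}-S_{ij})S_{ij}\le0$ contribute non-positively to $T_2$. For the others we use the inequalities $(z-s)s\le z^2/4$ and $(z-s)s^3\le\frac{27}{256}z^4$, valid for all real $z$ and $s$. This gives

$$bT_2\le\frac b{6\kappa^3}\sum_{i\ne j}\Big[\frac{27}{256}Z_{ij}^4+\frac9{20}|B_{ij}|Z_{ij}^2\Big].$$

Here $b/(6\kappa^3)<0.566$ and $|B_{ij}|\le(d_i+d_j)/2$. Writing $V_i=\sum_jZ_{ij}^2$, we obtain

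$$bT_2\le\sum_i\big[0.06\,V_i^2+0.255\,d_iV_i\big]\le\sum_i\big[\tfrac2{15}V_i^2+0.225\,d_i^2\big].$$

The last step holds because $0.255^2<4(\frac2{15}-0.06)(0.225)=0.066$. Also $V_i^2=[(Z^2)_{ii}]^2\le(Z^4)_{ii}$. Altogether,

$$b\operatorname{Tr}\Pi(S+\kappa)\le\tfrac2{15}\operatorname{Tr}Z^4+\sum_i\varepsilon(d_i).\tag{16}$$

**Elimination of $\Pi$.** In the expansion of $\operatorname{Tr}(S+\kappa\Pi)^4$, the only term affected by non-commutativity is $2\kappa^2\operatorname{Tr}\Pi S\Pi S$. It is at most $2\kappa^2\operatorname{Tr}\Pi S^2$. Therefore

$$\operatorname{Tr}Z^4\le\operatorname{Tr}(1-\Pi)S^4+\operatorname{Tr}\Pi(S+\kappa)^4 .$$

Combining this with (15) and (16),

$$\begin{aligned}cK\le{}&\operatorname{Tr}\Pi_0\big[c+\tfrac2{15}S^4\big]+\operatorname{Tr}\Pi\big[c-b(S+\kappa)+\tfrac2{15}(S+\kappa)^4\big]\\ &+\operatorname{Tr}(1-\Pi_0-\Pi)\big[\tfrac2{15}S^4\big]+\sum_i\varepsilon(d_i).\end{aligned}\tag{17}$$

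We check that each square bracket is at most $\omega(S)$ on the relevant invariant subspace of $S$.

On the range of $\Pi_0$ we need $c+\frac2{15}x^4\le\omega(x)$ for $-1<x\le-\frac23$. The left side is convex and the right side is linear, so the endpoints suffice. They give $0.3211\ldots<0.3239\ldots$ and $0.2141\ldots<0.2159\ldots$

The other two projectors act within $\ker\Pi_0$, where the spectrum of $S$ lies in $(-\frac23,\frac12]$. For $-\frac23<x\le0$ we have $\varphi''\ge\frac12$. Expanding $\varphi$ at $0$ and at $-\kappa$ gives

$$\omega(x)\ge\tfrac14x^2,\qquad \omega(x)\ge c-b(x+\kappa)+\tfrac14(x+\kappa)^2 .$$

These suffice because $|x|$ and $|x+\kappa|$ are less than one. For $0\le x\le\frac12$ the third bracket equals $\omega(x)$. The second is negative there, because $\frac2{15}(x+\kappa)^3<0.2$ and $c<(b-0.2)\kappa$.

The three traces in (17) thus add up to at most $\operatorname{Tr}\omega(S)=\operatorname{Tr}\omega(X)=\sum_i\langle\omega\rangle_i$. This is (12).

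## B Derivation of the one-dimensional inequality

We prove (13), treating small and large $d$ separately.

### B.1 The case $d\le1/5$

Here $\varepsilon(d)\le\frac3{50}d$. It is enough to prove $G(\nu)\ge\langle\tilde\omega\rangle$, where

$$\tilde\omega(x)=\omega(x)+\tfrac3{50}(x-\tfrac12)_+ .$$

We do so for all finitely supported, centred $\nu$ on $(-1,\infty)$.

The functional $G$ is concave, because $u(t)$ is linear in $\nu$. Every such $\nu$ is a mixture of $\delta_0$, for which both sides vanish, and of centred measures on two points $\{-p,q\}$ with $0<p<1$ and $q>0$. So it suffices to treat these two-point measures. Put

$$y=tp,\qquad z=tq,\qquad W=1-y+z-\tfrac13yz .$$

Then $u=yz/[(1-y)(1+z)]$ and $u/(1+\frac23u)=yz/W$. After division by $pq/(p+q)$, the required inequality becomes

$$F(p,q):=\frac12\int_0^1\frac{y+z}W\,dt\ \ge\ \frac{\omega(-p)}p+\frac{\tilde\omega(q)}q.\tag{18}$$

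Note that $F(p,0)=\varphi(-p)/p$. Since $W\ge(1-y)(1+z)$,

$$0\le\frac{\partial}{\partial y}\frac{y+z}W=\frac{1+2z+z^2/3}{W^2}\le\frac1{(1-y)^2}.$$

Thus $F(p,q)$ increases with $p$, while $F(p,q)-F(p,0)$ decreases with $p$. Using the first fact for $p\ge\frac23$ and the second for $p\le\frac23$, we get

$$F(p,q)\ge\frac{\omega(-p)}p+D(q),\qquad D(q):=F(\tfrac23,q)-F(\tfrac23,0).$$

It remains to show that $qD(q)\ge\tilde\omega(q)$.

Set $p=\frac23$ and $Q=1-2y+y^2/3$. From $(y+z)(1-y)-yW=zQ$ one obtains the identity

$$\frac{y+z}W-\frac y{1-y}=\frac z{y+z}\left[\frac{yQ}{(1-y)^2}+\frac{zQ^2}{(1-y)^2W}\right].$$

Moreover $W\le1+t(q-\frac23)\le\max(1,q+\frac13)$. Hence

$$D(q)\ge\frac q{q+\frac23}\left[\frac23\gamma_1+\frac{q\,\gamma_2}{\max(1,q+\frac13)}\right],\qquad\gamma_k=\frac12\int_0^1\frac{t\,Q^k}{(1-y)^2}\,dt .$$

With the substitution $r=1-y$ we have $Q=(r^2+4r-2)/3$, and the integrals are elementary:

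$$\gamma_1=\tfrac94\ln3-\tfrac{29}{12}=0.0552\ldots,\qquad\gamma_2=\tfrac{907}{324}-\tfrac52\ln3=0.0528\ldots$$

Both exceed $1/20$. Therefore

$$qD(q)\ge\frac{q^2}{20}\quad(q\le\tfrac23),\qquad qD(q)\ge\frac{q^2(15q+2)}{20(3q+1)(3q+2)}\quad(q\ge\tfrac23).\tag{19}$$

For $q\le\frac12$ we have $\tilde\omega(q)=\frac2{15}q^4\le q^2/20$. For $q\ge\frac12$ we have $\tilde\omega(q)\le(3q-1)/50$, and both bounds in (19) exceed this quantity. For the first bound this amounts to $5q^2-6q+2>0$. For the second it amounts to

$$21q^3-26q^2+6q+4=21w^3+16w^2-\tfrac23w+\tfrac83>0,\qquad w=q-\tfrac23\ge0 .$$

This proves (18).

### B.2 The case $1/5\le d\le9/25$

Direct integration gives $\int_0^1u(t)\,dt/(2t)=\langle\varphi\rangle$. Since $t/(1+tx)$ increases with $t$, we have $u(t)\le t\,u(1)\le\frac9{16}t$. Hence

$$\langle\varphi\rangle-G(\nu)=\int_0^1\frac{\frac23u^2}{1+\frac23u}\,\frac{dt}{2t}\le\tfrac32\,\varphi(\tfrac38)<0.0425 .$$

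Next, for all $x>-1$,

$$\varphi(x)-\omega(x)\ge0.28\,(x-\tfrac12)_+ .$$

For $x\le0$ this holds because $\varphi(-p)/p$ increases with $p$. For $0\le x\le\frac12$ it follows from $\varphi(x)\ge x^2/9$. For $x\ge\frac12$ it follows from

$$\min_x\,[\varphi(x)-0.28x]=0.28+\tfrac12\ln0.44>-0.131>\tfrac1{120}-0.14 .$$

Thus $G(\nu)-\langle\omega\rangle\ge0.28\,d-0.0425$. At $d=1/5$ and $d=9/25$ this linear function equals $0.0135$ and $0.0583$, while $\varepsilon(d)$ is less than $0.012$ and $0.047$ respectively. Since $\varepsilon$ is convex, (13) holds on the whole interval.

## C Calculation of $R_P$ for large $P$

Let $g_1,\dots,g_P$ be independent standard Gaussians and $T=P^{-1/2}\sum_ig_i$. Up to scale, the fields of the simplex channel are $h_i=g_i-T/\sqrt P$. They are independent of $T$, so they have the law of $\vec g$ conditioned on $T=0$. By Bayes' rule the output distribution $\mu$ satisfies

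$$2^P\mu(\vec v)=\sqrt{2\pi}\,\rho_{\vec v}(0),$$

where $\rho_{\vec v}$ is the density of $P^{-1/2}\sum_iv_i|g_i|$. This density is continuous for $P\ge2$.

The variable $|g_i|$ has mean $\sqrt\kappa$ and variance $1-\kappa$. Let $\chi$ be the characteristic function of $|g_i|-\sqrt\kappa$, and put $M=P^{-1/2}\sum_iv_i$. Fourier inversion gives

$$2^P\mu(\vec v)=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty e^{\mathrm ik\sqrt\kappa M}\prod_{j=1}^P\chi\big(v_jk/\sqrt P\big)\,dk .$$

For each $k$ the product tends to $e^{-(1-\kappa)k^2/2}$, uniformly in $\vec v$.

Near zero, $|\chi(k)|^2=1-(1-\kappa)k^2+o(k^2)$. We also have $|\chi(k)|<1$ for $k\ne0$, and $\chi(k)=O(1/|k|)$ because the density of $|g_i|$ has bounded variation. Hence $|\chi(k)|^2\le(1+ak^2)^{-1}$ for some $a>0$. For $P\ge2$ the modulus of the product is then at most

$$(1+ak^2/P)^{-P/2}\le(1+ak^2/2)^{-1}.$$

By dominated convergence, uniformly in $\vec v$,

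$$2^P\mu(\vec v)=\Lambda(M)+o(1),\qquad\Lambda(M)=\frac1{\sqrt{1-\kappa}}\exp\Big(-\frac{\kappa M^2}{2(1-\kappa)}\Big).$$

The redundancy $R_P$ is the average of $2^P\mu\ln(2^P\mu)$ over uniformly distributed $\vec v$. Under this distribution $M$ converges in law to a standard Gaussian. The function $\Lambda$ is bounded and continuous, and $x\ln x$ is uniformly continuous on bounded subsets of $[0,\infty)$. So $R_P$ converges to the Gaussian average of $\Lambda\ln\Lambda$.

Finally, $\Lambda$ is the density of the centred Gaussian of variance $1-\kappa$ relative to the standard one. The limit is their relative entropy, $\frac12[-\kappa-\ln(1-\kappa)]=c$. This proves (14).

## References

[1] J.-P. Nadal and N. Parga, Information processing by a perceptron in an unsupervised learning task, *Network* **4** (1993) 295.

[2] T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.* **14** (1965) 326.

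[3] A. Turiel, E. Korutcheva and N. Parga, The mutual information of a stochastic binary channel: validity of the replica symmetry ansatz, *J. Phys. A* **32** (1999) 1875; cond-mat/9901146.

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *Proc. Natl. Acad. Sci. USA* **116** (2019) 5451.

[5] A. Schaub, O. Rioul, J.-L. Danger, S. Guilley and J. Boutros, Challenge codes for physically unclonable functions with Gaussian delays: a maximum entropy problem, *Adv. Math. Commun.* **14** (2020) 491.

[6] R. Linsker, Self-organization in a perceptual network, *Computer* **21** (1988) 105.

[7] M. J. Wainwright and M. I. Jordan, Log-determinant relaxation for approximate inference in discrete Markov random fields, *IEEE Trans. Signal Process.* **54** (2006) 2099.

[8] E. Beyler and F. Bach, Variational inference on the Boolean hypercube with the quantum entropy, arXiv:2411.03759.

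[9] D. F. Andrews and C. L. Mallows, Scale mixtures of normal distributions, *J. R. Stat. Soc. B* **36** (1974) 99.

[10] W. F. Sheppard, On the application of the theory of error to cases of normal distribution and normal correlation, *Phil. Trans. R. Soc. A* **192** (1899) 101.

[11] S. G. Bobkov and P. Tetali, Modified logarithmic Sobolev inequalities in discrete settings, *J. Theor. Probab.* **19** (2006) 289.

[12] J.-L. Krivine, Sur la constante de Grothendieck, *C. R. Acad. Sci. Paris A* **284** (1977) 445.
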